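# Sharp Hölder continuity of pseudospectra and curves of resolvent-critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Pang showed that, for $\epsilon>0$, the $\epsilon$-pseudospectrum has the Aubin property as a function of the matrix except at critical points of the resolvent norm on the level $\epsilon$. We determine what happens at those points. The Aubin property holds there with Hölder exponent $1/2$ and with no larger exponent, and we compute the modulus exactly, for any multiplicity of the smallest singular value. We also bound the distance from a point $z$ to the pseudospectrum of $A$ in terms of the extreme singular values of $A-zI$. This bound is the best possible one that is independent of the dimension, and it gives a global Hölder estimate. Finally, we settle the conjecture of Lewis and Pang that a matrix has finitely many resolvent-critical points: it is true for order at most four and false for every order from five on.

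**Key words.** pseudospectrum, variational analysis, Aubin property, Hölder continuity, error bound, resolvent-critical point

**AMS subject classifications.** 15A18, 47A10, 49J53, 65F15

## 1. Introduction

Let $M^n$ be the space of complex $n\times n$ matrices with the spectral norm, and let $\underline\sigma$ denote the smallest singular value. For $\epsilon>0$, the $\epsilon$-pseudospectrum is the set-valued map $\Lambda_\epsilon:M^n\rightrightarrows\mathbb C$ given by
$$\Lambda_\epsilon(A)=\{z\mid \underline\sigma_A(z)\le\epsilon\},\qquad \underline\sigma_A(z)=\underline\sigma(A-zI).$$
How far can this set move when $A$ is perturbed?

Lewis and Pang [8] answered this question to first order. Write $MSV(T)$ for the set of pairs of unit vectors $(u,v)$ with $Tv=\underline\sigma(T)u$ and $T^Hu=\underline\sigma(T)v$. A point $z$ is *resolvent-critical* for $A$ if it is an eigenvalue, or if $v^Hu=0$ for some $(u,v)\in MSV(A-zI)$. Their main theorem says that, when $\underline\sigma_A(z)=\epsilon$, the map $\Lambda_\epsilon$ has the Aubin property at $A$ for $z$ exactly when $z$ is not resolvent-critical.

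That theorem gives no rate of continuity at resolvent-critical points, which include all points where pseudospectral components merge. It also does not say how many such points there are. We address both matters.

Our main result, Theorem 4.2, is summarized in Table 1. The flat pairs are certain elements of $MSV(A-zI)$, and $K$ is an explicit curvature attached to each of them (Definition 3.1).

**Table 1.** *Behavior of $\Lambda_\epsilon$ at $A$ for $z$, when $\underline\sigma_A(z)=\epsilon>0$.*

| Type of point | Order of the Aubin property | Modulus of order $1/2$ |
|---|---|---|
| not resolvent-critical | $1$, by [8] | $0$ |
| resolvent-critical, no flat pair | $1/2$ and no larger | $0$ |
| resolvent-critical, some flat pair | $1/2$ and no larger | $\max K^{-1/2}>0$ |

There is a global counterpart. If $s=\underline\sigma_A(z)>\epsilon$ and $R=\|A-zI\|$, then
$$\operatorname{dist}(z,\Lambda_\epsilon(A))^2\le (s-\epsilon)\Big(\frac{R^2}{s}-\epsilon\Big),$$
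and no smaller function of $\epsilon,s,R$ works in all dimensions (Theorem 5.1). It follows that $\Lambda_\epsilon$ is $1/2$-Hölder on bounded sets of matrices, with a constant independent of $n$.

Lewis and Pang conjectured that every matrix has finitely many resolvent-critical points [8, Conjecture 8.10]. We prove that this holds in $M^n$ if and only if $n\le4$ (Theorem 6.3). For an explicit $5\times5$ matrix, the Aubin property fails along an arc. For a larger matrix, it fails along a whole circle on which the smallest singular value is simple.

Hausdorff continuity of pseudospectra without a rate is well understood, also for operators [2, 9]. Lipschitz behavior for small $\epsilon$ near a nonderogatory matrix was proved in [3]. Gürbüzbalaban and Overton [6] proved the other conjecture in [8], that the pseudospectral abscissa is never attained at a resolvent-critical point. The geometry of coalescing components is studied in [1].

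The work closest to our estimates is that of Cornean, Garde, and Jensen [4] and their earlier paper with Knörr [5]. For a fixed matrix and a fixed point, they show by a second-order expansion that the resolvent norm grows at least quadratically along some short segment. This suggests the exponent $1/2$, but their constant and their segment depend on the matrix and the point. They also use weighted shifts as examples, as we do, and [5] describes the critical points for $n=2$. We know of no earlier exact Hölder modulus, sharp error bound, or resolution of Conjecture 8.10.

**Notation.** We follow [8]. The spectrum is $\Lambda(A)$, the closed unit disc is $\mathbb B$, and $\mathbf d$ is the Hausdorff distance. The Moore–Penrose inverse of $E$ is $E^\dagger$. A maximum or supremum over the empty set is $0$.

**Outline.** Section 2 contains definitions and the facts we quote. Section 3 develops second-order calculus for $\underline\sigma$, and section 4 proves the main result. Section 5 gives the global estimates. Section 6 treats the size of the resolvent-critical set.

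## 2. Continuity of pseudospectra

**Definition 2.1.** *Let $z\in\Lambda_\epsilon(A)$ and $\gamma>0$. The map $\Lambda_\epsilon$ has the* Aubin property of order $\gamma$ *at $A$ for $z$ if there are $\kappa\geq0$ and neighborhoods $V$ of $A$ and $W$ of $z$ with*
$$\Lambda_\epsilon(B')\cap W\subset\Lambda_\epsilon(B)+\kappa\|B-B'\|^\gamma\,\mathbb B\quad\text{for all }B,B'\in V.\tag{2.1}$$
*For $\gamma=1/2$, the infimum of such $\kappa$ is denoted by $\operatorname{hol}\Lambda_\epsilon(A\mid z)$. We also put*
$$\operatorname{hol}_\infty\Lambda_\epsilon(A)=\limsup_{B,B'\to A,\ B\ne B'}\frac{\mathbf d(\Lambda_\epsilon(B),\Lambda_\epsilon(B'))}{\|B-B'\|^{1/2}}.$$

Order $1$ is the usual Aubin property [10]. If $\underline\sigma_A(z)<\epsilon$, then (2.1) holds with $\kappa=0$, so only the level $\underline\sigma_A(z)=\epsilon$ is of interest.

**Theorem 2.2** (Lewis and Pang [8, Theorem 5.2, Proposition 4.5, Corollary 8.4]). *Let $z\notin\Lambda(A)$ and $\epsilon=\underline\sigma_A(z)$.*

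(a) *$\Lambda_\epsilon$ has the Aubin property at $A$ for $z$ if and only if $z$ is not resolvent-critical.*

(b) *The subgradient set $\partial(-\underline\sigma_A)(z)$ equals $\{v^Hu\mid(u,v)\in MSV(A-zI)\}$.*

(c) *$\underline\sigma_A$ takes finitely many values on the set of resolvent-critical points.*

By (b), local maximizers of $\underline\sigma_A$ are resolvent-critical. Where $\underline\sigma_A$ is smooth, being resolvent-critical means having zero gradient.

We also use standard perturbation theory for Hermitian matrices [7]. In particular, each singular value is a $1$-Lipschitz function of the matrix, and a simple positive singular value is real-analytic.

## 3. Second-order calculus

In this section $T\in M^n$ is invertible and $\epsilon=\underline\sigma(T)$. Put
$$E=T^HT-\epsilon^2I,\qquad F=TT^H-\epsilon^2I,\qquad L_\zeta=\bar\zeta T+\zeta T^H,$$
so that
$$(T-\zeta I)^H(T-\zeta I)-\epsilon^2I=E-L_\zeta+|\zeta|^2I.\tag{3.1}$$

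**Definition 3.1.** *A pair $(u,v)\in MSV(T)$ is* flat *if $u\perp\ker E$ and $v\perp\ker F$. Its* curvature *is*
$$K_T(u,v)=\frac\epsilon2\big(u^HE^\dagger u+v^HF^\dagger v\big)+\big|v^HTE^\dagger u\big|.$$

Since $v\in\ker E$, a flat pair satisfies $v^Hu=0$. The converse holds when $\epsilon$ is a simple singular value. The flat pairs form a compact set on which $K_T$ is continuous and positive.

**Lemma 3.2.** *A pair $(u,v)\in MSV(T)$ is flat if and only if $L_\omega v\perp\ker E$ whenever $|\omega|=1$. In that case,*
$$\max_{|\omega|=1}\,(L_\omega v)^HE^\dagger L_\omega v=1+2\epsilon K_T(u,v).$$

*Proof.* We have $L_\omega v=\epsilon\bar\omega u+\omega T^Hv$ and $T(\ker E)=\ker F$, which gives the first claim.

The singular value decomposition shows that $TE^\dagger=F^\dagger T$. Hence $TE^\dagger T^H=F^\dagger F+\epsilon^2F^\dagger$. For a flat pair $F^\dagger Fv=v$, so
$$(L_\omega v)^HE^\dagger L_\omega v=1+\epsilon^2\big(u^HE^\dagger u+v^HF^\dagger v\big)+2\epsilon\operatorname{Re}\big(\bar\omega^2v^HTE^\dagger u\big).$$
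Maximizing over $\omega$ finishes the proof. ∎

**Lemma 3.3.** *Suppose that $\epsilon$ is a simple singular value of $T$, and that $(u,v)\in MSV(T)$ satisfies $v^Hu=0$.*

(a) *$\underline\sigma(T-\zeta I)=\epsilon-k(\zeta)+O(|\zeta|^3)$, where $k$ is a real quadratic form whose maximum on the unit circle is $K_T(u,v)$.*

(b) *For each $K'>K_T(u,v)$, all small $\delta\ge0$ and all small $\zeta$ satisfy*
$$\underline\sigma(T+\delta uv^H-\zeta I)\ge\epsilon+\delta-K'|\zeta|^2.$$

*Proof.* We have $v^HL_\zeta v=0$. The second-order formula for a simple eigenvalue, applied to (3.1), gives
$$\underline\sigma(T-\zeta I)^2=\epsilon^2+|\zeta|^2-(L_\zeta v)^HE^\dagger L_\zeta v+O(|\zeta|^3).$$
Now (a) follows from Lemma 3.2.

The left side of (b) is real-analytic in $(\delta,\zeta)$ near $(0,0)$. For small $\delta$, the pair $(u,v)$ lies in $MSV(T+\delta uv^H)$. So at $\zeta=0$ the value is $\epsilon+\delta$ and the $\zeta$-gradient is zero. By (a) and continuity, the $\zeta$-Hessian is at least $-2K'I$ near $(0,0)$. Taylor's theorem gives (b). ∎

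To treat multiple singular values, we use a perturbation from the proof of [8, Proposition 5.1].

**Lemma 3.4.** *Let $(u,v)\in MSV(T)$ and $T_\eta=(1+\eta)T-\eta\epsilon uv^H$, where $\eta>0$. The smallest singular value of $T_\eta$ is simple and equals $\epsilon$, and $(u,v)\in MSV(T_\eta)$. If $(u,v)$ is flat for $T$, then $K_{T_\eta}(u,v)\to K_T(u,v)$ as $\eta\downarrow0$.*

*Proof.* Take a singular value decomposition $T=\sum_j\sigma_ju_jv_j^H$ with $(u_1,v_1)=(u,v)$. Passing to $T_\eta$ multiplies $\sigma_j$ by $1+\eta$ for $j\geq2$ and changes nothing else. This gives the first claim. With the evident notation,
$$E_\eta^\dagger u=\sum_{j\ge2}\frac{v_j^Hu}{(1+\eta)^2\sigma_j^2-\epsilon^2}\,v_j .$$
For a flat pair, the terms with $\sigma_j=\epsilon$ vanish, so $E_\eta^\dagger u\to E^\dagger u$. In the same way, $F_\eta^\dagger v\to F^\dagger v$. ∎

## 4. Main result

The following proposition shows that only flat pairs can cause displacements of order $1/2$. Its proof needs no gap between singular values.

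**Proposition 4.1.** *Let $\epsilon,\kappa>0$. Suppose that $B_k,B_k'\to A$ and $z_k\to z$, with $z_k\in\Lambda_\epsilon(B_k')$ and*
$$\operatorname{dist}(z_k,\Lambda_\epsilon(B_k))>\kappa\|B_k-B_k'\|^{1/2}.$$
*Then $\underline\sigma_A(z)=\epsilon$, and $T=A-zI$ has a flat pair with $\kappa\le K_T(u,v)^{-1/2}$.*

*Proof.* Put $\delta_k=\|B_k-B_k'\|$, $T_k=B_k-z_kI$, and $s_k=\underline\sigma(T_k)$. Then $\epsilon<s_k\le\epsilon+\delta_k$, so $\delta_k>0$ and $\underline\sigma(T)=\epsilon$. Choose $(u_k,v_k)\in MSV(T_k)$. Along a subsequence, these pairs converge to some $(u,v)\in MSV(T)$.

Fix $h\in\mathbb C^n$ and $|\omega|=1$, and let $t_k=\kappa\delta_k^{1/2}$. Neither of the points $z_k\pm t_k\omega$ lies in $\Lambda_\epsilon(B_k)$, so
$$\|(T_k\mp t_k\omega I)(v_k\pm t_kh)\|^2\ge\epsilon^2\|v_k\pm t_kh\|^2.$$
Write $E_k=T_k^HT_k-s_k^2I$ and $L_k=\bar\omega T_k+\omega T_k^H$. Average the two inequalities. The odd powers of $t_k$ cancel and $E_kv_k=0$, which leaves
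$$t_k^2\big(h^HE_kh-2\operatorname{Re}h^HL_kv_k\big)+(t_k^2+s_k^2-\epsilon^2)(1+t_k^2\|h\|^2)\ge0.$$
We have $(s_k^2-\epsilon^2)/t_k^2\le(2\epsilon+\delta_k)/\kappa^2$. Dividing by $t_k^2$ and taking limits therefore gives
$$h^HEh-2\operatorname{Re}h^HL_\omega v+1+\frac{2\epsilon}{\kappa^2}\ge0\qquad\text{for all }h\text{ and all }|\omega|=1.$$

Letting $h$ range over $\ker E$ shows that $L_\omega v\perp\ker E$, so the pair is flat by Lemma 3.2. Taking $h=E^\dagger L_\omega v$ and maximizing over $\omega$ gives $1+2\epsilon K_T(u,v)\le1+2\epsilon/\kappa^2$. ∎

**Theorem 4.2.** *Let $\underline\sigma_A(z)=\epsilon>0$ and $T=A-zI$. Then $\Lambda_\epsilon$ has the Aubin property of order $1/2$ at $A$ for $z$, with*
$$\operatorname{hol}\Lambda_\epsilon(A\mid z)=\max\big\{K_T(u,v)^{-1/2}\ \big|\ (u,v)\in MSV(T)\text{ is flat}\big\}.\tag{4.1}$$
*Moreover, the following are equivalent:*

(1) *$z$ is not resolvent-critical for $A$.*

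(2) *$\Lambda_\epsilon$ has the Aubin property at $A$ for $z$.*

(3) *$\Lambda_\epsilon$ has the Aubin property of some order $\gamma>1/2$ at $A$ for $z$.*

*Proof.* Let $\kappa$ exceed the right side of (4.1). If (2.1) with $\gamma=1/2$ failed for all $V$ and $W$, we would obtain sequences contradicting Proposition 4.1. This proves the property of order $1/2$ and the inequality $\le$ in (4.1).

Next, suppose that (2.1) holds for some $\gamma,\kappa,V,W$, and that $(u,v)\in MSV(T)$ satisfies $v^Hu=0$. Let $\eta>0$ be small enough that $B'=T_\eta+zI$ is interior to $V$. Put $B_\delta=B'+\delta uv^H$, and let $K'>K_{T_\eta}(u,v)$.

By Lemma 3.4, $z\in\Lambda_\epsilon(B')$. By Lemma 3.3(b) applied to $T_\eta$, the open disc of radius $(\delta/K')^{1/2}$ about $z$ misses $\Lambda_\epsilon(B_\delta)$ for all small $\delta>0$. Since $\|B_\delta-B'\|=\delta$, inclusion (2.1) forces
$$(\delta/K')^{1/2}\le\kappa\delta^\gamma\qquad\text{for all small }\delta>0.$$

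This is impossible when $\gamma>1/2$, which proves (3)⇒(1). When $\gamma=1/2$, it gives $\kappa\ge K_{T_\eta}(u,v)^{-1/2}$. For a flat pair, letting $\eta\downarrow0$ proves the inequality $\geq$ in (4.1).

Finally, (1)⇒(2) is Theorem 2.2(a), and (2)⇒(3) is immediate. ∎

*Example* 4.3. Take $A=\operatorname{diag}(1,-1)$, $z=0$, and $\epsilon=1$. The point is resolvent-critical, but $E=0$ and no pair is flat. So the modulus (4.1) is zero, although every order above $1/2$ fails.

*Remark* 4.4. The theorem in [8] also covers the map $A\mapsto\{z\mid\underline\sigma_A(z)\ge\epsilon\}$. That map can be discontinuous [8, Example 2.6], so it has no comparable Hölder property in general.

For $0<s\le R$, let $C_n(s,R)$ be the weighted cyclic shift $e_j\mapsto w_je_{j+1}$, with indices modulo $n$, where $w_0=s$ and $w_j=R$ otherwise.

**Corollary 4.5.** *For $\epsilon>0$,*
$$\operatorname{hol}_\infty\Lambda_\epsilon(A)=\sup_{\underline\sigma_A(z)=\epsilon}\operatorname{hol}\Lambda_\epsilon(A\mid z)\le\Big(\frac{\max\{\|A\|^2-\epsilon^2,0\}}{\epsilon}\Big)^{1/2}.$$
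*Equality holds for $A=C_n(\epsilon,R)$ whenever $n\ge3$ and $R>\epsilon$.*

*Proof.* Clearly $\operatorname{hol}_\infty$ dominates each local modulus. Conversely, let $0<\kappa<\operatorname{hol}_\infty\Lambda_\epsilon(A)$. Pseudospectra are locally bounded, so passing to a subsequence gives sequences as in Proposition 4.1. Thus $\kappa\le\operatorname{hol}\Lambda_\epsilon(A\mid z)$ for some $z$ on the level $\epsilon$.

Now let $(u,v)$ be flat for $T=A-zI$. Since $u^HTu=\epsilon v^Hu=0$, we have
$$u^HEu=\|Au\|^2-|z|^2-\epsilon^2\le\|A\|^2-\epsilon^2.$$
Since $u\perp\ker E$, the Cauchy–Schwarz inequality gives $(u^HEu)(u^HE^\dagger u)\ge1$. The same argument applies to $v$ and $F$. Hence $\|A\|>\epsilon$ and $K_T(u,v)\ge\epsilon/(\|A\|^2-\epsilon^2)$.

For $C_n(\epsilon,R)$ and $z=0$, the pair $(e_1,e_0)$ is flat with curvature $\epsilon/(R^2-\epsilon^2)$. ∎

## 5. Hölder continuity of pseudospectra

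We turn to estimates valid for perturbations of any size. The auxiliary function in the next proof is the available storage from Willems's theory of dissipative systems [11]. We prove the properties of it that we need.

**Theorem 5.1.** *Let $s=\underline\sigma_A(z)>\epsilon>0$ and $R=\|A-zI\|$. Then*
$$\operatorname{dist}(z,\Lambda_\epsilon(A))\le r_*:=\sqrt{(s-\epsilon)(R^2/s-\epsilon)}.$$
*For any $0<\epsilon<s\le R$, the supremum of $\operatorname{dist}(0,\Lambda_\epsilon(C_n(s,R)))$ over $n\geq 3$ equals $r_*$.*

*Proof.* For $r>0$ and $p\ge0$, define
$$\Phi_w(p)=\frac{w^2p}{p+r^2}-\epsilon^2,\qquad g(p)=(p+\epsilon^2)(p+r^2)-R^2p,\qquad p_*=\epsilon(s-\epsilon).$$
The function $\Phi_w(p)$ is continuous and nondecreasing in $w\geq0$ and in $p$. The inequality $p\le\Phi_R(p)$ is equivalent to $g(p)\le0$. Direct calculation gives
$$g(p_*)=\epsilon s\,(r^2-r_*^2).\tag{5.1}$$
If $g$ has positive roots $p_-\le p_+$, then $p_-p_+=\epsilon^2r^2$, and so
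$$\Phi_s(p_+)-p_-=\frac{\epsilon^2s^2-(\epsilon^2+p_-)^2}{\epsilon^2+p_-}\quad\text{has the sign of }p_*-p_-.\tag{5.2}$$

*The upper bound.* Let $T=A-zI$ and $0<r<\operatorname{dist}(z,\Lambda_\epsilon(A))$. For $x_0\in\mathbb C^n$, define
$$\Theta(x_0)=\sup\sum_{k\ge1}\big(\epsilon^2\|x_k\|^2-\|Tx_k-rx_{k-1}\|^2\big),$$
where the supremum is over square-summable sequences $(x_k)_{k\ge1}$. The function $\Theta$ is homogeneous of degree two.

All eigenvalues of $T$ have modulus greater than $r$. So $x_k=(rT^{-1})^kx_0$ is admissible, and $\Theta\ge0$. Also $\underline\sigma(T-re^{i\theta}I)>\epsilon$ for every $\theta$. Parseval's identity applied to $(T-re^{i\theta}I)\sum_{k\ge0}x_ke^{ik\theta}$ then gives $\Theta(x_0)\le\|Tx_0\|^2-\epsilon^2\|x_0\|^2$. Hence the infimum $a$ and the supremum $b$ of $\Theta$ on the unit sphere satisfy $0\le a\le b<\infty$.

Restricting to sequences with $x_0=y$ and $x_1=x$ gives
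$$\Theta(y)\ge\epsilon^2\|x\|^2-\|Tx-ry\|^2+\Theta(x).$$
For a unit vector $x$, put $p=\Theta(Tx/\|Tx\|)$ and take $y=rTx/(p+r^2)$. Then $\Theta(y)+\|Tx-ry\|^2=\|Tx\|^2p/(p+r^2)$, so
$$\Theta(x)\le\Phi_{\|Tx\|}\big(\Theta(Tx/\|Tx\|)\big).$$

We draw three consequences. Taking the supremum over $x$ gives $b\le\Phi_R(b)$. The map $x\mapsto Tx/\|Tx\|$ is onto the sphere, so $a\le\Phi_R(a)$. Choosing $x$ with $\|Tx\|=s$ gives $a\le\Phi_s(b)$.

Since $g(0)>0$, the first two inequalities show that $g$ has roots $0<p_-\le a\le b\le p_+$. The third then gives $p_-\le\Phi_s(p_+)$, so $p_-\le p_*$ by (5.2).

If $p_*\le p_+$, then $g(p_*)\le0$, and $r\le r_*$ by (5.1). Otherwise $\epsilon r\le p_+<p_*$, and $r<s-\epsilon\le r_*$. This proves the bound.

*Sharpness.* Let $0<r<r_*$. By (5.1), $g$ has roots $0<p_-<p_*<p_+$. By (5.2), there is $p\in(p_-,p_+)$ such that $q=\Phi_s(p)>p_-$. Also $q\le\Phi_R(p)<p_+$. The iterates of $q$ under $\Phi_R$ therefore increase to $p_+$. Choose $n\ge3$ so that the $(n-1)$st iterate is at least $p$.

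Put $p_0=p_n=q$ and $p_j=\Phi_R(p_{j+1})$ for $1\le j\le n-1$. These numbers are positive, and $p_j\le\Phi_{w_j}(p_{j+1})$ for $0\le j<n$. For $|\zeta|<r$ and $\xi\in\mathbb C^n$, the Cauchy–Schwarz inequality gives
$$|w_j\xi_j-\zeta\xi_{j+1}|^2+p_{j+1}|\xi_{j+1}|^2\ge\frac{w_j^2p_{j+1}}{p_{j+1}+|\zeta|^2}|\xi_j|^2\ge(\epsilon^2+p_j)|\xi_j|^2.$$
The last inequality is strict when $\xi_j\ne0$. Summing around the cycle yields $\underline\sigma(C_n(s,R)-\zeta I)>\epsilon$. So the distance from $0$ to the pseudospectrum is at least $r$. ∎

**Corollary 5.2.** *Let $\epsilon>0$, $\|A\|,\|B\|\le N$, and $\delta=\|A-B\|$. Then*
$$\mathbf d(\Lambda_\epsilon(A),\Lambda_\epsilon(B))^2\le\delta^2+4N\delta+\frac{4N^2\delta}{\epsilon+\delta}.$$

*Proof.* For $z\in\Lambda_\epsilon(B)\setminus\Lambda_\epsilon(A)$, we have $\epsilon<s\le\epsilon+\delta$ and $R\le|z|+N\le s+2N$. Hence
$$r_*^2\le(s-\epsilon)^2+4N(s-\epsilon)+4N^2(1-\epsilon/s),$$
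and the right side increases with $s$. Now exchange $A$ and $B$. ∎

*Remark* 5.3. Both upper bounds hold for bounded operators on a Hilbert space, with $\underline\sigma(T)$ read as $\|T^{-1}\|^{-1}$, or as $0$ when $T$ is not invertible. In the proof, one replaces the vector with $\|Tx\|=s$ by a minimizing sequence.

## 6. Resolvent-critical points

Our examples rest on a Schur complement.

**Lemma 6.1.** *Let $T=\begin{pmatrix}T_1&G\\0&T_2\end{pmatrix}$ with square diagonal blocks and $\underline\sigma(T_1)>\epsilon$. The Schur complement of the positive definite leading block of $T^HT-\epsilon^2I$ is*
$$T_2^HT_2-\epsilon^2I-\epsilon^2G^H(T_1T_1^H-\epsilon^2I)^{-1}G.$$

*Proof.* Use the identity $T_1(T_1^HT_1-\epsilon^2I)^{-1}T_1^H=I+\epsilon^2(T_1T_1^H-\epsilon^2I)^{-1}$. ∎

**Proposition 6.2.** *Let $A=A'\oplus A''$, where*
$$A'=\begin{pmatrix}0&3\\0&0\end{pmatrix},\qquad A''=\begin{pmatrix}0&2&-2\sqrt5\\0&0&\sqrt5\\0&0&4\end{pmatrix}.$$
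*Every point of the arc $\Gamma=\{z\mid|z|=2,\ \operatorname{Re}z>47/24\}$ is resolvent-critical for $A$ and satisfies $\underline\sigma_A(z)=1$.*

*Proof.* Write $X=|z|^2$ and $x=\operatorname{Re}z$, and assume $X>3$. The matrix $(A'-zI)^H(A'-zI)-I$ has leading entry $X-1>0$ and determinant $(X-4)(X+2)$. So $\underline\sigma_{A'}(z)-1$ has the sign of $X-4$.

Apply Lemma 6.1 to $A''-zI$ with $\epsilon=1$ and $T_1$ of order two. The matrix
$$T_1T_1^H-I=\begin{pmatrix}X+3&-2\bar z\\-2z&X-1\end{pmatrix}$$
is positive definite, with determinant $(X-3)(X+1)$. The Schur complement is the scalar
$$X-8x+15-\frac{5(5X-8x-1)}{(X-3)(X+1)}=\frac{(X-4)\big(X^2+17X+10-8x(X+2)\big)}{(X-3)(X+1)},$$
and $\underline\sigma_{A''}(z)-1$ has the same sign as this scalar. When $X=4$, the second factor of the numerator equals $94-48x$, which is negative on $\Gamma$. Near $\Gamma$, therefore, $\underline\sigma_{A''}(z)-1$ has the sign of $4-X$.

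So $\underline\sigma_A=\min\{\underline\sigma_{A'},\underline\sigma_{A''}\}$ equals $1$ on $\Gamma$ and is at most $1$ nearby. Each point of $\Gamma$ is a local maximizer, and hence is resolvent-critical. ∎

The proof also shows that two components of $\{z\mid\underline\sigma_A(z)<1\}$, on opposite sides of the circle $|z|=2$, meet along all of $\Gamma$. No smaller counterexample to the conjecture exists.

**Theorem 6.3.** *Every matrix in $M^n$ has finitely many resolvent-critical points if and only if $n\le4$.*

*Proof.* For $n\ge5$, take the direct sum of the matrix in Proposition 6.2 and $10I_{n-5}$.

Let $n\le4$, and suppose that $A$ has infinitely many resolvent-critical points. By Theorem 2.2(c), infinitely many of them lie on one positive level. After scaling, this level is $\underline\sigma_A=1$. Define
$$P(z,w)=\det\big((A^H-wI)(A-zI)-I\big).$$
This polynomial has degree $n$ in each variable, and the coefficient of $z^nw^n$ is $1$. Moreover, $P(z,\bar z)$ is the product of the numbers $\sigma^2-1$ over the singular values $\sigma$ of $A-zI$.

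*Step 1: $P$ has a repeated factor.* Let $z_0$ be resolvent-critical on the level $1$, and let $m$ be the multiplicity of the smallest singular value there. The function $P(z,\bar z)$ vanishes at $z_0$ to order at least $m$. If $m=1$, it vanishes to order at least two, because $\nabla\underline\sigma_A(z_0)=0$. In all cases $P$, $P_z$, and $P_w$ vanish at $(z_0,\bar z_0)$.

Some irreducible factor $Q$ of $P$ vanishes at $(z_0,\bar z_0)$ for all $z_0$ in an infinite set $Z$ of these points. By Bézout's theorem, $Q$ divides $P_z$ and $P_w$, so $Q^2$ divides $P$.

The polynomial $\overline{Q(\bar w,\bar z)}$ is irreducible and vanishes at the same points, so it is a scalar multiple of $Q$. Thus $Q$ has the same degree $d$ in each variable, and $2d\le n$. Its coefficient of $z^dw^d$ is nonzero, because $P$ contains the term $z^nw^n$. Normalize this coefficient to be $1$. Then $Q(z,\bar z)$ is real.

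*Step 2: $d\neq2$.* If $d=2$, then $P=Q^2$. An irreducible curve has finitely many singular points, so we can choose $z_0\in Z$ at which $Q(z,\bar z)$ has nonzero gradient. Then $P(z,\bar z)$ is nonnegative and vanishes at $z_0$ to order exactly two. In particular, $m\le2$.

If $m=1$, then $\underline\sigma_A\ge1$ near $z_0$. This contradicts Lemma 3.3(a), since curvature is positive.

If $m=2$, use the notation of section 3 for $T=A-z_0I$, and let the columns of $\bar V$ be an orthonormal basis of $\ker E$. By (3.1), the quadratic part of $P(z,\bar z)$ in $\zeta=z-z_0$ is a positive multiple of $\det(\bar V^HL_\zeta\bar V)$. This determinant is therefore positive for some $\zeta$, and the $2\times2$ Hermitian matrix $\bar V^HL_\zeta\bar V$ is definite. Hence $2\operatorname{Re}(\bar\zeta v^Hu)=v^HL_\zeta v\neq0$ for every $(u,v)\in MSV(T)$. This contradicts the criticality of $z_0$.

*Step 3: $Z$ lies on a circle of radius greater than one.* We now have $d=1$. After a translation, $Q=zw-\rho^2$ with $\rho>0$. Put
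$$\mathcal M(z)=(\rho^2I-zA^H)(zI-A)-zI.$$
On the circle $|z|=\rho$, we have $z^{-1}\mathcal M(z)=(A-zI)^H(A-zI)-I$. So $\det\mathcal M$ vanishes identically. Setting $z=0$ shows that $A$ is singular. Therefore $\underline\sigma_A(z)\le|z|$, and $\rho\ge1$.

Suppose $\rho=1$. Each unit vector $v\in\ker A$ is then a minimal right singular vector of $A-z_0I$ for $z_0\in Z$. The equation $(A-z_0I)^H(A-z_0I)v=v$ reduces to $A^Hv=0$. Thus $A=0\oplus\tilde A$ in an orthonormal basis, with $\tilde A$ invertible or absent.

The analogue of $\det\mathcal M$ for $\tilde A$ is nonzero at $0$. So $1$ is a singular value of $\tilde A-zI$ at only finitely many points of the circle. At any other $z_0\in Z$, each pair in $MSV(A-z_0I)$ has $v\in\ker A$ and $v^Hu=-z_0\neq0$. This is a contradiction, so $\rho>1$.

*Step 4: $\mathcal M$ has rank $n-1$ over $\mathbb C(z)$.* Let $x(z)=\sum_{j=0}^\ell x_jz^j$ be a polynomial null vector of $\mathcal M$, and put $y(z)=(zI-A)x(z)=\sum_jy_jz^j$. Then $(\rho^2I-zA^H)y(z)=zx(z)$. With coefficients outside their ranges equal to zero, we obtain
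$$Ax_j=x_{j-1}-y_j,\qquad A^Hy_j=\rho^2y_{j+1}-x_j,\qquad y_0=0.\tag{6.1}$$
In particular,
$$Ax_0=0,\qquad y_1=\rho^{-2}x_0,\qquad Ax_1=(1-\rho^{-2})x_0,\qquad y_{\ell+1}=x_\ell.$$
Hence $x(0)\in\ker A\cap\operatorname{ran}A$.

If the rank were at most $n-2$, the Smith form would provide two polynomial null vectors with independent values at $0$. Since $n\le4$, this forces $n=4$ and $\ker A=\operatorname{ran}A$. Then $A$ is unitarily similar to a direct sum of two blocks of the form $\begin{pmatrix}0&t\\0&0\end{pmatrix}$, and
$$\underline\sigma_A(z)=\sqrt{|z|^2+\|A\|^2/4}-\|A\|/2.$$
This function has no critical point other than $0$, a contradiction.

*Step 5: the final contradiction.* Choose the null vector $x(z)$ with coprime entries, and let $\ell$ be its degree. It has no zeros, and $x_0$ and $x_\ell$ are nonzero. The row vector
$$x^\sharp(z)=\sum_j\rho^{2j}x_j^Hz^{\ell-j}$$
also has degree $\ell$ and no zeros. It equals $z^\ell x(z)^H$ on the circle, where $z^{-1}\mathcal M(z)$ is Hermitian. So it is a left null vector of $\mathcal M$.

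It follows that $\operatorname{adj}\mathcal M=f\,xx^\sharp$ for a nonzero polynomial $f$. The adjugate has degree at most $2(n-1)$, so $\ell\le n-1\le3$.

At each point of $Z$ where $f\ne0$, the kernel of $\mathcal M(z)$ is spanned by $x(z)$, and criticality gives $y(z)^Hx(z)=0$. On the circle, $y(z)^Hx(z)$ is a trigonometric polynomial with infinitely many zeros, so it vanishes identically. Averaging $z\,y(z)^Hx(z)$ over the circle yields
$$\sum_{j=0}^\ell\rho^{2j+2}c_j=0,\qquad\text{where }c_j=y_{j+1}^Hx_j.\tag{6.2}$$

Computing $y_j^HAx_j$ from each of the first two equations in (6.1) gives
$$\rho^2c_j-c_{j-1}=\|x_j\|^2-\|y_j\|^2.$$
We have $c_0=\rho^{-2}\|x_0\|^2>0$ and $c_\ell=\|x_\ell\|^2>0$. If $\ell\ge1$, we also have
$$\rho^2c_1=(\rho^{-2}-\rho^{-4})\|x_0\|^2+\|x_1\|^2>0,\qquad c_{\ell-1}=(\rho^2-1)\|x_\ell\|^2+\|y_\ell\|^2>0.$$
Since $\ell\le3$, every $c_j$ in (6.2) is positive, which is impossible. ∎

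In Proposition 6.2, two singular values cross along the arc. Such a crossing is not needed.

**Proposition 6.4.** *There are $A\in M^{33}$ and $\epsilon>0$ such that, for every $|z|=1$, the smallest singular value of $A-zI$ is simple and equals $\epsilon$, and $z$ is resolvent-critical.*

*Proof.* Write $X=|z|^2$. Let $\mathcal F$ be the space of functions $f=f_0(X)+f_1(X)\operatorname{Re}z^3$, where $f_0$ and $f_1$ are real rational functions with no pole at $1$. Put
$$\mathcal Jf=(f_0(1),f_0'(1),f_1(1),f_1'(1)).$$
If $\mathcal Jf=0$, then $f$ and its gradient vanish on the unit circle.

Let $g_1=|z^{-1}|^2$ and $g_2=|z^{-3}|^2$, and let $g_3,\dots,g_6$ be the functions $|z^{-j}\pm z^{-j-3}|^2$ for $j=1,2$. Their images under $\mathcal J$ are
$$(1,-1,0,0),\quad(1,-3,0,0),\quad(2,-5,\pm2,\mp8),\quad(2,-7,\pm2,\mp10).$$
These vectors span $\mathbb R^4$. Their combination with weights $\frac12,\frac14,\frac1{32},\frac1{32},\frac1{32},\frac1{32}$ is $(1,-2,0,0)=\mathcal J(X^{-2})$. Hence any vector close enough to $\mathcal J(X^{-2})$ is a positive combination of any six vectors close enough to the $\mathcal Jg_i$.

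Write $g_i=|\sum_{k=1}^5\beta_{ik}z^{-k}|^2$ as above. Let $S\in M^5$ have ones on the superdiagonal and zeros elsewhere. For $t>0$, put
$$b_i=\sum_k\beta_{ik}t^{1-k}e_k,\qquad\varphi_i(z)=b_i^H\big((tS-zI)(tS-zI)^H-\epsilon^2I\big)^{-1}b_i.$$
The matrix being inverted is tridiagonal. For $k\ge l$, the $(k,l)$ entry of its inverse is $z^{k-l}$ times a real rational function of $X$. Each $b_i$ is supported on one index or on two indices three apart. So $\varphi_i\in\mathcal F$ for small $\epsilon$, and $\mathcal J\varphi_i$ is continuous in $\epsilon$.

At $\epsilon=0$, we have $\varphi_i=\|(zI-tS)^{-1}b_i\|^2$. The first component of this vector is $\sum_k\beta_{ik}z^{-k}$. The $m$th component is $t^{1-m}$ times a function independent of $t$. Thus $\mathcal J\varphi_i\to\mathcal Jg_i$ as $t\to\infty$.

Next, for $0<a<1$, put
$$A_2=\begin{pmatrix}0&a&0\\0&0&a\\a^{-3}&0&0\end{pmatrix},\qquad c=a^{-1}e_1,\qquad\psi(z)=c^H\big((A_2-zI)^H(A_2-zI)-\epsilon^2I\big)^{-1}c.$$
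The determinant of the matrix being inverted is a polynomial in $X$ plus a constant multiple of $\operatorname{Re}z^3$. Its $(1,1)$ cofactor is a polynomial in $X$. So $1/\psi\in\mathcal F$ for small $\epsilon$, and $\mathcal J(1/\psi)$ is continuous in $\epsilon$. At $\epsilon=0$,
$$\frac1\psi=\frac{|az^3-1|^2}{X^2+a^2X+a^4},$$
so $\mathcal J(1/\psi)\to\mathcal J(X^{-2})$ as $a\downarrow0$.

Fix $a$ small and $t$ large. Then fix $\epsilon>0$ small, and in particular below the minima of $\underline\sigma_{tS}$ and $\underline\sigma_{A_2}$ on the unit circle. There are $\lambda_i>0$ such that $\varphi=\sum_i\lambda_i\varphi_i$ satisfies $\mathcal J\varphi=\mathcal J(1/\psi)$.

Let $A_1$ be the direct sum of six copies of $tS$, let $b$ be the vector with blocks $\sqrt{\lambda_i}\,b_i$, and put
$$A=\begin{pmatrix}A_1&\epsilon^{-1}bc^H\\0&A_2\end{pmatrix}.$$
Near the unit circle, the Schur complement in Lemma 6.1 is $(A_2-zI)^H(A_2-zI)-\epsilon^2I-\varphi cc^H$. Hence $(A-zI)^H(A-zI)-\epsilon^2I$ is congruent to $I_{32}\oplus(1-\varphi\psi)$, and its determinant is $1-\varphi\psi$ times a positive smooth function.

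On the circle, $1-\varphi\psi$ vanishes together with its gradient. So $\underline\sigma_A=\epsilon$ is simple there, and $\nabla\underline\sigma_A=0$. ∎

By Theorem 4.2, the modulus $\operatorname{hol}\Lambda_\epsilon(A\mid z)$ is positive at every point of this circle. We have made no attempt to minimize the order in Proposition 6.4, and Theorem 6.3 shows that it must be at least five.

**Question 6.5.** *What is the least order of a matrix having a curve of resolvent-critical points along which the smallest singular value is simple?*
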